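# Learning Multi-dimensional Bayesian Network Classifiers by Vertex Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Gaag and De Waal showed that a fully tree-augmented multi-dimensional classifier of maximum likelihood can be learned from complete discrete data in polynomial time, provided that the arcs from class variables to feature variables are fixed. Their proof delegates its combinatorial core to the Chu–Liu–Edmonds algorithm. We give a short proof that includes this core. Variables are removed one at a time, in any order, by the min-plus form of the known star-mesh transformation. We justify the removal by two elementary exchanges on trees, without cycle contraction, duality or generating functions. The same argument yields the class tree, the feature tree and both roots.

## 1 Introduction

Multi-dimensional Bayesian network classifiers predict several class variables jointly. They were introduced by Van der Gaag and De Waal (2006), whose main result concerns classifiers with one directed tree on the class variables and another on the feature variables. If the arcs between the two groups are prescribed, then a classifier of maximum likelihood for a complete data set can be found in polynomial time.

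The original proof follows Chow and Liu (1968) and Friedman, Geiger and Goldszmidt (1997) in rewriting the likelihood in terms of mutual information. It then invokes Kruskal (1956) for the class tree, and Chu and Liu (1965) or Edmonds (1967) for the feature tree. The rewriting is known to be dispensable, since any score that is a sum of local terms gives arc weights directly (Chickering, Geiger and Heckerman, 1995; see also Ziebart, Dey and Bagnell, 2007). The difficulty lies in finding an optimal directed spanning tree. The standard arguments for this step contract cycles (Karp, 1971) or construct a dual solution (Fulkerson, 1974).

Another approach is to eliminate vertices. Fomin, Grigoriev and Koshevoy (2016) prove a star-mesh identity for the generating function of directed spanning trees, using the Cayley–Prüfer theorem, and note that its min-plus form computes the optimal cost. Benek Gursoy et al. (2015) study the closely related state reduction algorithm in a semiring setting. For undirected graphs, Hertrich and Sering (2024) prove the min-plus recurrence combinatorially.

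We now give a direct proof of the directed recurrence, in a form that also constructs the tree and chooses its root. Neither the recurrence nor the reduction from likelihood to arc costs is new. Our contribution is the exchange argument of Lemma 3.2, which we have not seen elsewhere. With it, the learning theorem rests on two facts only: that $\log t\le t-1$, and that a tree remains a tree when vertices off the path to $x$ are made children of $x$.

Section 2 fixes notation and determines the best parameters for a given graph. Section 3 proves the elimination lemma. In Section 4 we derive the learning theorem and compare the proof with earlier ones. Section 5 contains a small example, and Section 6 concludes.

## 2 Preliminaries

Let $V$ be a finite set of variables, each with finitely many values. A Bayesian network $B$ on $V$ consists of an acyclic directed graph and, for each variable $X$ and each assignment $p$ to its parent set $\Pi X$, a distribution $\theta_{\cdot|p}$ on the values of $X$. It defines the joint distribution $P_B=\prod_X\theta_{X|\Pi X}$.

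The data $D$ are samples $d_1,\dots,d_N$, $N\ge1$, each assigning a value to every variable. For a variable $X$ and a set $Z$ of other variables, let $N(p)$ count the samples with $Z=p$, and let $N(x,p)$ count those that also have $X=x$. Put

$$h(X\mid Z)=-\sum_{x,p}N(x,p)\log\frac{N(x,p)}{N(p)}.$$

Such sums range over the pairs with $N(x,p)>0$. Logarithms are natural, and $\log0=-\infty$.

The log-likelihood of $B$ is

$$LL(B\mid D)=\sum_{i=1}^N\log P_B(d_i)=\sum_{X\in V}\sum_{x,p}N(x,p)\log\theta_{x|p},$$

where the counts for $X$ are taken with $Z=\Pi X$. For a fixed graph it is maximised by the frequencies $\hat\theta_{x|p}=N(x,p)/N(p)$. Indeed, for each $p$ that occurs in the data, $\log t\le t-1$ gives

$$\sum_xN(x,p)\log\frac{\theta_{x|p}}{\hat\theta_{x|p}}\le\sum_x\big(N(p)\,\theta_{x|p}-N(x,p)\big)\le0 .$$

Assignments $p$ that do not occur have no effect, and we give them the uniform distribution. Thus we have the classical formula

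$$\max_\theta LL(B\mid D)=-\sum_{X\in V}h(X\mid\Pi X).\tag{1}$$

## 3 Introducing vertex elimination

Let $U$ be a non-empty finite set. By a *tree on $U$* we mean a rooted tree with vertex set $U$, directed away from its root. Any vertex may be the root. We add one arc to the root from a symbol $*\notin U$, so that exactly one arc enters each vertex and exactly one arc leaves $*$. The *path of $x$* is the path from $*$ to $x$, including $x$. We shall use the following observation twice.

> **(M)** Let $x\in U$. If some vertices that are not on the path of $x$ are given $x$ as their new parent, then the result is again a tree on $U$.

This holds because the path of $x$, which contains the root, is unchanged, and following parents from any vertex leads either to $*$ as before or to $x$.

Suppose that a real cost $c(u,w)$ is given for all $u\in U\cup\{*\}$ and $w\in U$ with $u\ne w$. The cost $c(T)$ of a tree is the sum of the costs of its $|U|$ arcs. To find a cheapest tree, we remove a vertex and later put it back.

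**Definition 3.1 (Elimination and Expansion).** *Let $|U|\ge2$, let $v\in U$ be arbitrary, and let $U'=U\setminus\{v\}$. Choose $z\in U'$ minimising $c(z,v)$.* Eliminating $v$ *gives the following costs for trees on $U'$:*

$$c'(u,w)=\min\{\,c(u,w),\ c(u,v)+c(v,w)-c(z,v)\,\}.\tag{2}$$

*An arc $(u,w)$ is a* shortcut *if $c'(u,w)<c(u,w)$. The* expansion *of a tree $T'$ on $U'$ is formed as follows.*

- *If $T'$ has no shortcut, add the arc $(z,v)$.*
- *Otherwise, take a shortcut $(u,w)$ of $T'$ nearest to $*$ and replace it by $(u,v)$ and $(v,w)$. Then replace every other shortcut $(x,y)$ of $T'$ by $(v,y)$.*

**Lemma 3.2.** *If $T'$ is a cheapest tree on $U'$ for $c'$, then its expansion $T$ is a cheapest tree on $U$ for $c$.*

*Proof.* Subtracting $c(z,v)$ from the cost of every arc entering $v$ changes the costs of all trees on $U$ equally, and does not affect $c'$ or the shortcuts. So we may assume that

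$$c(z,v)=0\le c(x,v)\quad\text{for all }x\in U'.$$

We first show that $T$ is a tree with $c(T)\le c'(T')$. If $T'$ has no shortcut, we have added a leaf at cost $0$. Otherwise, subdividing $(u,w)$ gives a tree on $U$, and the two new arcs together cost $c'(u,w)$. No other shortcut $(x,y)$ lies on the path of $w$ in $T'$. Hence $x\ne*$, and $y$ is not on the path of $v$. By (M), moving all these $y$ below $v$ gives a tree, and $c(v,y)\le c(x,v)+c(v,y)=c'(x,y)$. On the remaining arcs, $c=c'$.

Next we turn any tree $R$ on $U$ into a tree $R'$ on $U'$ with $c'(R')\le c(R)$. Move below $z$ every child $y$ of $v$ that is not on the path of $z$. By (M) this gives a tree, and $c'(z,y)\le c(v,y)$. Now $v$ has at most one child. Let $s$ be the parent of $v$. If $v$ has a child $t$, replace $(s,v)$ and $(v,t)$ by $(s,t)$, for which $c'(s,t)\le c(s,v)+c(v,t)$. If it has none, then $s\neq *$ since $|U|\ge2$, and we delete $(s,v)$, whose cost is non-negative. On the remaining arcs, $c'\le c$.

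Together these give $c(T)\le c'(T')\le c'(R')\le c(R)$. □

A cheapest tree is therefore found as follows.

1. If $U=\{v\}$, return the tree with the single arc $(*,v)$.
2. Otherwise, eliminate any vertex by (2).
3. Find a cheapest tree on the remaining vertices recursively, and return its expansion.

An elimination and an expansion take $O(|U|^2)$ operations, so the algorithm takes $O(|U|^3)$ in total.

## 4 Learning the classifiers by elimination

We now state the learning problem and solve it by two runs of this algorithm.

### 4.1 Stating the problem

Partition $V$ into a set $V_C$ of $n\ge1$ class variables and a set $V_F$ of $m\ge1$ feature variables. Fix a set of arcs $A_{CF}\subseteq V_C\times V_F$, which forms the *feature selection subgraph*. The following definition and problem are those of Van der Gaag and De Waal (2006). They also require every variable to meet an arc of $A_{CF}$, which we shall not need.

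**Definition 4.1 (Admissible Classifier).** *A Bayesian network on $V$ is* admissible *if its arcs are those of $A_{CF}$, of a directed spanning tree of $V_C$, and of a directed spanning tree of $V_F$.*

**Problem 4.2 (Learning Problem).** *Given $D$ and $A_{CF}$, find an admissible network $B$ for which $LL(B\mid D)$ is largest.*

As in the original analysis, an arithmetic operation, comparison or logarithm counts as one step. The observed values of each variable are coded by integers between $1$ and $N$. A full probability table can have size exponential in $n$, so we specify the parameters by listing the non-zero frequencies $\hat\theta_{x|p}$. There are at most $N$ of these per variable.

### 4.2 Solving the problem

Let $S_X$ be the set of parents that $A_{CF}$ prescribes for $X$; it is empty if $X$ is a class variable. For distinct $X$ and $Y$, both in $V_C$ or both in $V_F$, put

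$$c(*,X)=h(X\mid S_X),\qquad c(Y,X)=h(X\mid S_X\cup\{Y\}),\tag{3}$$

the first formula applying to every $X\in V$.

Any trees $T_C$ on $V_C$ and $T_F$ on $V_F$, without their arcs from $*$, form an acyclic graph together with $A_{CF}$, because no arc leads from a feature variable to a class variable. In this graph, $h(X\mid\Pi X)$ is the cost of the tree arc entering $X$. Formula (1) therefore gives the following lemma.

**Lemma 4.3.** *The largest log-likelihood of an admissible network with trees $T_C$ and $T_F$ is $-c(T_C)-c(T_F)$, and it is attained by the frequencies $\hat\theta$.*

The two trees can thus be chosen independently.

1. Compute the costs (3).
2. Run the algorithm of Section 3 on $V_C$ and on $V_F$.
3. Join the two trees by $A_{CF}$, and take the frequencies as parameters.

This gives the main result of Van der Gaag and De Waal (2006, Lemma 4.4).

**Theorem 4.4.** *Problem 4.2 can be solved in $O\big((n^2+m^2)N+n^3+m^3\big)$ steps. In particular, its complexity is polynomial in the number of variables and the number of samples.*

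*Proof.* The algorithm is correct by Lemmas 3.2 and 4.3, and Step 2 takes $O(n^3+m^3)$ steps.

It remains to compute the counts. A partition of the samples can be refined by the value of one variable in $O(N)$ steps, by bucket sorting the pairs (block number, value). For each $X$, we partition the samples by $S_X$ once, using at most $n$ refinements. The counts for a cost in (3) are then the block sizes obtained by refining by $Y$, if present, and then by $X$. These counts also give the parameters. Steps 1 and 3 thus take $O\big((nm+n^2+m^2)N\big)=O\big((n^2+m^2)N\big)$ steps. □

The proof is now complete. We add three remarks, on which it does not depend.

First, the original optimality criterion follows at once. By (3), $c(*,X)-c(Y,X)=N\,I(X;Y\mid S_X)$, where $I$ is empirical conditional mutual information. The cheapest trees are therefore those that maximise the sum of $I(X;Y\mid S_X)$ over their arcs $(Y,X)$ with $Y\ne *$. On $V_C$ these weights are symmetric. So one may also use Kruskal's algorithm there, which finds a maximum-weight undirected spanning tree on $n$ vertices in $O(n^2\log n)$ steps. This replaces our term $n^3$ by the original $n^2\log n$, which matters only if $N<n$.

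Second, if the class subgraph or the feature subgraph is required to have no arcs, the corresponding run in Step 2 is simply omitted.

Third, exact real arithmetic is not needed for polynomial time. The cost of a tree on $k$ variables is the logarithm of a ratio of positive integers at most $K=N^{kN}$. Unequal tree costs thus differ by at least $\log(1+K^{-2})\ge1/(2K^2)$. It suffices to compute the costs (3) as fixed-point numbers with error below $1/(4kK^2)$, which takes polynomially many bits. Formula (2) is exact on such numbers and at most triples their largest absolute value, so each elimination adds at most two bits.

### 4.3 Comparison with earlier proofs

A fair comparison must include the proof of the directed spanning tree algorithm, because Problem 4.2 contains that problem for weights written in unary. To see this, let positive integers $a_{ij}$ be given for distinct $i,j\in\{1,\dots,m\}$. Take binary variables $F_j$ and $C_j$ for each $j$, and a class variable $C_0$ whose values are the pairs $(i,j)$. Let $S_{F_j}=\{C_0,C_j\}$. For each pair $(i,j)$ and each $b\in\{0,1\}$, include $a_{ij}$ samples with $C_0=(i,j)$, $F_i=F_j=C_i=b$, and all other variables $0$. Given $S_{F_j}$, the variable $F_j$ is undetermined only when $C_0=(i,j)$ for some $i$. It is then a fair bit, equal to $F_i$, and all other features are constant. Hence $c(*,F_j)-c(F_i,F_j)=2a_{ij}\log2$, and the optimal feature trees are exactly the directed spanning trees of maximum weight.

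The shortest earlier complete proofs that we know combine (1) and (3) with one of the following arguments.

- *Contraction* (Karp, 1971; Gusfield, 2011). Select a cheapest arc into every non-root vertex and show that the selection is a tree or contains a cycle. Contract the cycle, show that some optimal tree enters it only once, and expand it again.
- *Cut reduction* (Fulkerson, 1974; Schrijver, 2003, Chapter 52). Repeatedly find a strong component of zero-cost arcs that no such arc enters, and lower the costs of its entering arcs. Bound the number of rounds, and construct a tree that enters each of these sets only once.
- *Generating functions* (Fomin, Grigoriev and Koshevoy, 2016). Prove the star-mesh identity by enumerating trees and pass to the min-plus semifield. This gives the optimal value, from which a tree must still be recovered.

When these arguments are given for a prescribed root, a further reduction is needed to let the root vary.

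Lemma 3.2 retains one device from the first two, namely subtracting a constant from the arcs into a vertex. It never finds or contracts a cycle or component, and it keeps no family of vertex sets. Every vertex can be eliminated, so there is no configuration whose existence must be proved, and termination is immediate. In place of the exact enumeration in the third argument it needs only two inequalities, both obtained from (M). The root is chosen by the case $u=*$ of the same formula (2).

## 5 Numerical example

Table 1 shows the algorithm of Section 3 on $U=\{1,2,3\}$. Vertex $3$ is eliminated with $z=2$, and then vertex $2$ with $z=1$.

| $u$ | $c(u,1)$ | $c(u,2)$ | $c(u,3)$ | $c'(u,1)$ | $c'(u,2)$ | $c''(u,1)$ |
|---|---|---|---|---|---|---|
| $*$ | 9 | 8 | 4 | 3 | 5 | 2 |
| 1 | – | 6 | 3 | – | 4 | – |
| 2 | 5 | – | 2 | 1 | – | – |
| 3 | 1 | 3 | – | – | – | – |

Table 1: The initial costs and the costs after each elimination.

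The last remaining arc $(*,1)$ is a shortcut and expands to $*\to2\to1$. Both arcs of this tree are shortcuts of the first elimination. The upper one is subdivided by vertex $3$, and the lower one is replaced by $(3,1)$. The result has root $3$ with children $1$ and $2$, and costs $8$. The other eight trees cost between $11$ and $18$.

## 6 Conclusion

We have given a self-contained proof that fully tree-augmented multi-dimensional classifiers with a fixed feature selection subgraph can be learned from complete discrete data in polynomial time. Its only combinatorial step is Lemma 3.2. Since that lemma allows arbitrary real costs, the proof also applies to any other score that is a sum of efficiently computable terms, each depending on one variable and its parents. The minimum description length score is an example.
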